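# PERTURBED OPTIMIZATION IN HILBERT SPACES: A CONVEX SET WITH A SECOND-ORDER GAP AT ALMOST EVERY EXTERIOR POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Cominetti bound the value of a perturbed optimization problem from above by means of second-order tangent sets, and obtain an exact expansion under a *no-gap* condition. We show that in infinite dimensions this condition is not generic, even for metric projections. In a separable Hilbert space we construct a closed convex set with nonempty interior such that, for every exterior point outside a Haar null set, all nonzero critical directions have empty second-order tangent sets, although the projection has a Gâteaux derivative of infinite rank. At these points the value function has a second-order expansion in every direction. Both the upper and the lower estimate miss it in all directions outside a closed subspace of infinite codimension. For any prescribed $\alpha>0$, the set can be chosen so that in these directions no path $x_0+ud+O(u^{1+\alpha})$ is optimal to second order.

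**Key words.** sensitivity analysis, second-order tangent sets, no-gap condition, second-order regularity, metric projection, Haar null sets

**AMS subject classifications.** 46G05, 46N10, 49J52, 49K40, 90C31

**1. Introduction.** This paper concerns the limits of the second-order theory of Bonnans and Cominetti [4] for problems

$$(P_u)\qquad \min_x\{f(x,u):G(x,u)\in K\},$$

with $C^2$ data and $K$ a closed convex subset of a Banach space. That theory bounds the optimal value from above by testing feasible parabolas $x_0+ud+\frac12u^2w+o(u^2)$. The curvature of $K$ then enters through its second-order tangent sets, as in [9, 14]. To prove that the bound is attained, [4, §5] assumes either *extended polyhedricity* or a hypothesis (H) that allows some curvature.

Hypothesis (H) has since been developed into second-order regularity [5, 6] and parabolic regularity [17]. It is known that some such assumption is needed. A projection onto a planar convex set may fail to be directionally differentiable [20], and bang-bang control problems call for a notion of curvature that does not rely on polyhedricity or second-order regularity [8].

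These examples concern specially chosen data. Since a projection in a separable Hilbert space is Gâteaux differentiable almost everywhere [2, 16], one may hope that the parabolic bound is exact for almost all data, whatever the set $K$. Genericity results for second-order conditions in finite dimensions [3, 21] point in the same direction.

We show that the opposite can happen. For a suitable closed convex set with nonempty interior, at almost every exterior point, the quadratic approximating problem of [4] has $d=0$ as its only solution, for every direction of perturbation. It thus predicts that the projection does not move to first order, whereas its derivative has infinite rank. To our knowledge, no previous example has a gap for almost all exterior data.

Here "almost every" means outside a Haar null set, as in the theory of prevalence [2, Chap. 6], [13]. A Borel set is *Haar null* if some Borel probability measure vanishes on all its translates, and countable unions of such sets are Haar null. For the gap itself we prove a more concrete statement: there is a finite-dimensional subspace $E$ such that the gap occurs at Lebesgue almost every exterior point of *every* translate of $E$.

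Our result differs from the known failures of Alexandrov's theorem and of almost everywhere Fréchet differentiability in Hilbert space [7, 15]. There a point is drawn at random in the domain of a continuous convex function. At almost every such point, second difference quotients are still bounded along a dense set of directions. Here it is the point to be projected that is drawn at random, and the quotients tend to infinity along every nonzero critical direction.

We borrow from Matoušek and Matoušková [15] the idea of using so many orthogonal directions that a given vector can interfere with only a few of them. The repeated addition of fast spirals recalls Nash [18], and convexity is restored with Asplund's function [1].

The result is stated in §2. We study one step of the construction in §3 and assemble the set in §4. The exceptional set is estimated in §5, and the proof is completed in §6. The consequences for [4] are collected in §7.

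We denote by $P$ the projection onto $K$, by $T_K(x)$ the tangent cone, and by

$$T_K^2(x,d):=\{w:\operatorname{dist}(x+td+\tfrac12t^2w,K)=o(t^2)\text{ as }t\downarrow0\}$$

the second-order tangent set. The value and solution set of a problem $(Q)$ are written $v(Q)$ and $S(Q)$.

**2. The gap for metric projections.** Let $K$ be a nonempty closed convex subset of a real Hilbert space $X$. Given $y,h\in X$ we consider

$$v(u):=\min\{\tfrac12\|x-y-uh\|^2:x\in K\}.$$

For $u=0$ the solution is $x_0:=P(y)$, with unique multiplier $\lambda:=y-x_0$. Robinson's constraint qualification holds and the Hessian of the Lagrangian is the identity. Hence all assumptions of [4, Thm. 8.1] are satisfied, except possibly extended polyhedricity.

The linearized problem $(L)$ has value $\langle\lambda,h\rangle$, and its solution set is the critical cone $S(L)=T_K(x_0)\cap\lambda^\perp$. The two quadratic problems of [4] are

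$$(Q)\qquad \min_{d\in S(L)}\Big\{\|d-h\|^2-\sup_{w\in T_K^2(x_0,d)}\langle\lambda,w\rangle\Big\},$$

$$(\tilde Q)\qquad \min_{d\in S(L)}\|d-h\|^2.$$

By [4, Props. 2.1 and 4.3], all accumulation points as $u\downarrow0$ of

$$v_2(u):=2[v(u)-v(0)-u\,v(L)]/u^2$$

lie between $v(\tilde Q)$ and $v(Q)$. We measure the error in the upper estimate by

$$\operatorname{gap}(y,h):=v(Q)-\limsup_{u\downarrow0}v_2(u).$$

Since $v$ is convex and $d=0$ has cost $\|h\|^2$ in $(Q)$, we always have $0\le\operatorname{gap}(y,h)\le\|h\|^2$.

Extended polyhedricity, which generalizes the condition of [12, 16], requires $0\in T_K^2(x_0,d)$ for $d$ in a dense subset of $S(L)$. Hypothesis (H) in a tangent direction $d$ requires that points $x_0+u_nd+o(u_n)$ of $K$ can be written as $x_0+u_nd+\frac12u_n^2w_n+o(u_n^2)$ with $w_n\in T_K^2(x_0,d)$. In particular this set must be nonempty.

THEOREM 2.1. *Let $X$ be a separable infinite-dimensional real Hilbert space and let $0<\alpha\le1$. There exist a closed convex set $K\ne X$ with nonempty interior, a finite-dimensional subspace $E\neq\{0\}$, and a Borel set $W$ meeting every translate of $E$ in a Lebesgue null set, such that for each $y\notin K\cup W$:*

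(a) *Every nonzero $d$ orthogonal to $\lambda$ satisfies*

$$\lim_{t\downarrow0}\frac{\operatorname{dist}(x_0+td,K)}{t^2}=+\infty,\qquad \limsup_{t\downarrow0}\frac{\operatorname{dist}(x_0+td,K)}{t^{1+\alpha}}=+\infty.$$

*In particular $T_K^2(x_0,d)=\emptyset$, so that $S(Q)=\{0\}$ and $v(Q)=\|h\|^2$ for all $h\in X$.*

(b) *$\operatorname{gap}(y,h)>0$ for every nonzero $h\in E$.*

(c) *There is an orthonormal sequence $(h_n)$, depending on $y$, with*

$$\liminf_{n\to\infty}\operatorname{gap}(y,h_n)\ge\frac1{1+\operatorname{dist}(y,K)}.$$

*Remark.* The first limit in (a) is a full limit. Therefore the outer second-order tangent sets and their sequential variants [6] are empty too. By (c), for points near $K$ the gap comes close to its largest possible value.

We shall estimate the gap through the gain obtained by letting the solution move:

$$\begin{aligned}\Gamma(h)&:=\tfrac12\|y+h-x_0\|^2-\tfrac12\operatorname{dist}(y+h,K)^2\\&=\max\{\langle\lambda+h,\Delta\rangle-\tfrac12\|\Delta\|^2:x_0+\Delta\in K\}.\end{aligned}\tag{1}$$

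The maximum is attained at $\Delta=P(y+h)-P(y)$, where $\langle\lambda,\Delta\rangle\le0$. Consequently

$$\Gamma(h)\le\langle h,P(y+h)-P(y)\rangle.\tag{2}$$

Also $v_2(u)=\|h\|^2-2\Gamma(uh)/u^2$, so whenever $v(Q)=\|h\|^2$ we have

$$\operatorname{gap}(y,h)=\liminf_{u\downarrow0}2\Gamma(uh)/u^2.\tag{3}$$

**3. A convex function with a spiral ridge.** From now on we fix an integer $a\ge4/\alpha$ and set $k:=6a+12$ and $E:=\mathbb R^k$. The orthogonal projection onto $E$ from any larger space is denoted by $\pi$.

In this section we are given a finite-dimensional Euclidean space $V\supset E$, a unit vector $b\in V$, and an integer $N\ge2$. We put

$$\nu:=N^a,\qquad r:=N^{-a-1},\qquad \delta:=N^{-1/2},\qquad \rho:=N^{-1/3},$$

so that $r\nu=\delta^2$. Let $J:=\{-N,\dots,N\}^k$ and $Z:=\mathbb C^J$, regarded as a real Euclidean space. For $z\in Z$ and $s\in E$ define

$$\hat z(s):=|J|^{-1/2}\sum_{j\in J}z_je^{i\langle j,s\rangle},\qquad \omega(s):=|J|^{-1/2}\big(e^{-i\langle j,s\rangle}\big)_{j\in J}.$$

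Then $\|\omega(s)\|=1$ and $\langle z,c\,\omega(s)\rangle=\operatorname{Re}(\bar c\,\hat z(s))$ for $c\in\mathbb C$. The size of $\hat z$ near $s$ is measured by the seminorm

$$[z]_s:=\max\{N^{-l}\|\hat z^{(l)}(s')\|:\ l=0,1,2,\ \|s'-s\|\le\rho\}.$$

The Cauchy–Schwarz inequality gives

$$\|\hat z^{(l)}(s)\|\le(\sqrt kN)^l\|z\|,\qquad [z]_s\le k\|z\|.\tag{4}$$

At most points $\hat z$ is much smaller than this, as shown by the following result, proved in the appendix.

LEMMA A.1. *There is a constant $C_0$, depending only on $k$, such that for all $q\in Z$:*

(a) *Every cube of side $\delta$ in $E$ with edges parallel to the axes contains a point $s$ with $|\hat q(s)|\le C_0\delta\|q\|$.*

(b) *For $M\ge1$, the set $\{s:\|s\|\le M,\ [q]_s>r\}$ can be covered by at most $C_0M^k\|q\|^2r^{-2}$ sets of diameter at most $C_0\rho$.*

Our ridge is the closed set

$$A:=\{(\xi,z)\in V\oplus Z:\Phi_z(\xi)=0\},\qquad \Phi_z(\xi):=\hat z(\pi\xi)-re^{i\nu\langle b,\xi\rangle}.$$

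For fixed $\xi$, the solution of $\Phi_z(\xi)=0$ nearest to a given $q\in Z$ is $z=q-\Phi_q(\xi)\omega(\pi\xi)$. Hence the distance from $p=(\sigma,q)$ to $A$ satisfies

$$d_A(p)^2=\min_{\xi\in V}\{\|\xi-\sigma\|^2+|\Phi_q(\xi)|^2\}.\tag{5}$$

By Lemma A.1(a) there is a constant $c_0$, depending only on $k$, with

$$d_A(p)\le c_0\delta(1+\|p\|).\tag{6}$$

We assume $N$ so large that $c_0\delta\le\frac12$. Let $\varphi$ be the largest lower semicontinuous convex function on $V\oplus Z$ that does not exceed $\frac12\|\cdot\|^2$ on $A$, and write $\varphi=\frac12\|\cdot\|^2+R$.

LEMMA 3.1. *We have $0\le R(x)\le2c_0^2\delta^2(1+\|x\|)^2$, and $R=0$ on $A$. If $p\in\partial\varphi(x)$, then $x$ is a convex combination of points of $A$ nearest to $p$, and*

$$\|p-x\|\le d_A(p)\le2c_0\delta(1+\|x\|).$$

*Proof.* The function $\varphi$ is the conjugate of the finite convex function

$$\psi(p):=\max_{x\in A}\{\langle p,x\rangle-\tfrac12\|x\|^2\}=\tfrac12\|p\|^2-\tfrac12d_A(p)^2.$$

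Therefore

$$2R(x)=\sup_p\{d_A(p)^2-\|p-x\|^2\},\tag{7}$$

which is nonnegative and vanishes on $A$. Only those $p$ with $\|p-x\|\le d_A(p)$ matter in (7). For them (6) gives $d_A(p)\le c_0\delta(1+\|x\|)+\frac12d_A(p)$, and the bound on $R$ follows.

Finally, $p\in\partial\varphi(x)$ means $x\in\partial\psi(p)$. By Danskin's theorem this set is the convex hull of the points of $A$ nearest to $p$. Thus $\|p-x\|\le d_A(p)$ and the preceding estimate applies. □

For the rest of this section we fix $M\ge1$, a point $x=(\xi,z)$ with $\|x\|\le M$, and $p=(\sigma,q)\in\partial\varphi(x)$. We set $s:=\pi\xi$ and

$$\begin{aligned}B(\Delta)&:=\varphi(x+\Delta)-\varphi(x)-\langle p,\Delta\rangle\\&=\tfrac12\|\Delta\|^2+R(x+\Delta)-R(x)-\langle p-x,\Delta\rangle.\end{aligned}\tag{8}$$

A *lift* of $\eta\in V$ is a vector of $V\oplus Z$ whose $V$-component is $\eta$. Throughout the paper, $C$ denotes constants depending only on $k$ and $M$.

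LEMMA 3.2. (a) *$B(\Delta)\le C(\|\Delta\|^2+\delta^2)$ for all $\Delta$.*

(b) *Every $\eta\in V$ has a lift $\Delta$ with $\|\Delta\|^2+B(\Delta)\le C\nu^2\|\eta\|^2$.*

*Proof.* Part (a) follows from (8) and Lemma 3.1.

For (b), let $\Theta$ be the skew-adjoint operator on $Z$ that multiplies the $j$th coordinate by $i(\nu\langle b,\eta\rangle-\langle j,\pi\eta\rangle)$. Its norm is at most $C\nu\|\eta\|$. For real $t$, the isometry $(\xi',z')\mapsto(\xi'+t\eta,e^{t\Theta}z')$ maps $A$ onto itself, so by (7) it preserves $R$. Letting $\Delta(t):=(t\eta,e^{t\Theta}z-z)$ we get

$$0\le B(\Delta(t))=\tfrac12\|\Delta(t)\|^2-\langle p-x,\Delta(t)\rangle.$$

It follows that $\langle p-x,\dot\Delta(0)\rangle=0$. Since $\|\dot\Delta\|\le C\nu\|\eta\|$ and $\|\ddot\Delta\|\le C\nu^2\|\eta\|^2$, the lift $\Delta(1)$ has the required properties. □

We call the pair $(x,p)$ *quiet* if

$$[z+\kappa(q-z)]_s\le2r\quad\text{for some }\kappa\in[\delta,1].$$

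For quiet pairs the factor $\nu^2$ in Lemma 3.2(b) can be removed.

PROPOSITION 3.3. *There is $N_0$, depending only on $k$ and $M$, such that if $N\ge N_0$ and $(x,p)$ is quiet, then:*

(a) *$x\in A$, and $\frac14\|\Delta\|^2\le B(\Delta)\le\frac34\|\Delta\|^2$ whenever $x+\Delta\in A$.*

(b) *Every $\eta\in V$ has a lift $\Delta$ with $\|\Delta\|\le(1+\rho)\|\eta\|$ and $B(\Delta)\le C\|\eta\|^2$.*

*Proof.* Put $\zeta:=q-z$ and $z^*:=z+\kappa\zeta$. We first bound $\zeta$. Write $x=\sum_n t_n(\xi_n,z_n)$ as a convex combination of points of $A$ nearest to $p$. These lie within $C\delta$ of $x$, and hence within $\rho$ of $x$ for $N$ large. With $c_n:=\Phi_q(\xi_n)$ we have

$$\zeta=\sum_nt_nc_n\omega(\pi\xi_n),\qquad \|\zeta\|^2\le S^2:=\sum_nt_n|c_n|^2.$$

Now $c_n=\Phi_{z^*}(\xi_n)+(1-\kappa)\hat\zeta(\pi\xi_n)$, and $|\Phi_{z^*}(\xi_n)|\le3r$ by quietness. Multiplying by $t_n\bar c_n$, summing, and taking real parts gives

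$$S^2\le3rS+(1-\kappa)\|\zeta\|^2\le3rS+(1-\kappa)S^2.$$

Thus $\|\zeta\|\le S\le3r/\delta$.

For $|\tau|\le2$ let $p_\tau:=x+\tau(p-x)=(\sigma_\tau,q_\tau)$. Since $q_\tau=z^*+(\tau-\kappa)\zeta$, we obtain $[q_\tau]_s\le Cr/\delta$ from (4). On the ball $U:=\{\xi':\|\xi'-\xi\|\le\rho\}$ this implies

$$\|\Phi_{q_\tau}^{(l)}\|\le Cr\nu^l/\delta,\qquad l=0,1,2.\tag{9}$$

The Hessian of $|\Phi_{q_\tau}|^2$ therefore has norm at most $Cr^2\nu^2/\delta^2=C\delta^2$ on $U$. For $N$ large, the function

$$\xi'\mapsto\|\xi'-\sigma_\tau\|^2+|\Phi_{q_\tau}(\xi')|^2\tag{10}$$

is then strictly convex on $U$. All its global minimizers lie in $U$, because $d_A(p_\tau)+\|p_\tau-x\|\le C\delta$.

Taking $\tau=1$ we see that $p$ has a unique nearest point in $A$, which must be $x$. In particular $\zeta=\Phi_q(\xi)\omega(s)$, and $p-x$ is orthogonal at $x$ to every smooth curve in $A$ through $x$.

For any $|\tau|\le2$, the function (10) is the squared distance from $p_\tau$ to $(\xi',q_\tau-\Phi_{q_\tau}(\xi')\omega(\pi\xi'))$. This point moves smoothly in $A$ and equals $x$ when $\xi'=\xi$. Hence $\xi$ is a critical point of (10), and so its global minimizer. Thus $x$ is the point of $A$ nearest to $p_\tau$. For $\tau=\pm2$ this reads

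$$|\langle p-x,\Delta\rangle|\le\tfrac14\|\Delta\|^2\quad\text{whenever }x+\Delta\in A,$$

and (a) follows from (8).

To prove (b), suppose first that $\|\eta\|\le\rho$ and take

$$\Delta:=\big(\eta,-\Phi_z(\xi+\eta)\,\omega(s+\pi\eta)\big).$$

Then $x+\Delta\in A$. Using $\Phi_z(\xi)=0$ and (9) with $\tau=0$, we get $|\Phi_z(\xi+\eta)|\le C\delta\|\eta\|\le\rho\|\eta\|$, and we conclude by (a). If $\|\eta\|>\rho$, we take $\Delta:=(\eta,0)$ and use Lemma 3.2(a). □

The lifts just obtained depend nonlinearly on $\eta$. We show next that motion along a straight line is much more expensive.

PROPOSITION 3.4. *Under the assumptions of Proposition* 3.3, *let $d\in V\oplus Z$ satisfy $B(td)=o(t)$ as $t\downarrow0$, and put $\beta:=|\langle b,d\rangle|$. Then*

$$B(td)\ge\frac{\beta t}{8kMN^3}\quad\text{whenever }\nu\beta t\ge4,\tag{11}$$

$$B(td)\ge\frac{N^{a-3}\beta^2t^2}{32kM}\quad\text{for all small }t>0.\tag{12}$$

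*Proof.* The definition of $\varphi$ and Proposition 3.3(a) give the following comparison principle: if a continuous convex function is at most $c\|\Delta\|^2$ on $A-x$, where $c>0$, then it is at most $4cB(\Delta)$ everywhere.

For $\Delta=(\eta,\zeta)$ define the real-linear maps

$$\theta(\Delta):=\nu\langle b,\eta\rangle,\qquad \ell(\Delta):=e^{-i\nu\langle b,\xi\rangle}\big[\hat\zeta(s)+\hat z'(s)\pi\eta\big].$$

If $x+\Delta\in A$, then

$$\hat z(s+\pi\eta)+\hat\zeta(s+\pi\eta)-\hat z(s)=re^{i\nu\langle b,\xi\rangle}(e^{i\theta(\Delta)}-1).$$

Taylor's formula and (4) yield, with $C_1:=kMN^2$,

$$|\ell(\Delta)-r(e^{i\theta(\Delta)}-1)|\le C_1\|\Delta\|^2\quad\text{on }A-x.\tag{13}$$

We apply the comparison principle to three consequences of (13).

First, $|\ell-ir\theta|\le(C_1+r\nu^2)\|\cdot\|^2$ on $A-x$. Thus $|\ell-ir\theta|$ is bounded everywhere by a multiple of $B$. Since $B(td)=o(t)$, this forces

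$$\ell(d)=ir\nu\langle b,d\rangle.\tag{14}$$

Second, $|\ell|-2r\le C_1\|\cdot\|^2$ on $A-x$. By (14) we get $r(\nu\beta t-2)\le4C_1B(td)$, which implies (11).

Third, let $0\le\tau\le C_1/(r\nu^2)$. If $|\theta|\le1$, then $\tau|\theta|-\tau^2\le\theta^2/4\le1-\cos\theta$. If $|\theta(\Delta)|>1$, then $r\tau|\theta(\Delta)|\le r\tau\theta(\Delta)^2\le C_1\|\Delta\|^2$. Together with the real part of (13), these inequalities give

$$\operatorname{Re}\ell+r(\tau|\theta|-\tau^2)\le2C_1\|\cdot\|^2\quad\text{on }A-x.$$

The left-hand side is convex and $\operatorname{Re}\ell(d)=0$, so $r(\tau\nu\beta t-\tau^2)\le8C_1B(td)$. For small $t$ we may choose $\tau=\nu\beta t/2$, which proves (12). □

**4. Construction of the convex set.** Choose an integer $N_1\ge2$ with $c_0N_1^{-1/2}\le\frac12$, and let

$$N_{m+1}:=N_m^{4ak}.$$

Let $Z_m,\nu_m,r_m,\delta_m,\rho_m$ be the objects of §3 associated with $N_m$. We form the Hilbert sums

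$$H_m:=E\oplus Z_1\oplus\dots\oplus Z_m,\qquad H:=E\oplus Z_1\oplus Z_2\oplus\cdots,$$

with $H_0=E$, and denote by $\pi_m$ the projection onto $H_m$.

Let $e_1,e_2,\dots$ be an orthonormal basis of $H$ obtained by listing bases of $E,Z_1,Z_2,\dots$ in turn. Then $e_1,\dots,e_m\in H_{m-1}$. Choose $b_m\in\{e_1,\dots,e_m\}$ so that every basis vector is chosen infinitely often.

Applying §3 with $V=H_{m-1}$, $b=b_m$, and $N=N_m$, we obtain a set $A_m\subset H_m$ and functions $\varphi_m,R_m$ on $H_m$. With $\varepsilon_m:=2^{-m-1}$ we define

$$F(x):=\tfrac12\|x\|^2+\sum_{m\ge1}\varepsilon_mR_m(\pi_mx),\qquad x\in H.$$

LEMMA 4.1. *The function $F$ is convex and Lipschitz on bounded sets. Every $g\in\partial F(x)$ can be written as*

$$g=x+\sum_m\varepsilon_m(p_m-\pi_mx),\qquad p_m\in\partial\varphi_m(\pi_mx).\tag{15}$$

*Let $B_m$ be the function* (8) *for the pair $(\pi_mx,p_m)$, and let $B_F(\Delta):=F(x+\Delta)-F(x)-\langle g,\Delta\rangle$. Then*

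$$\tfrac14\|\Delta\|^2\le B_F(\Delta)-\sum_m\varepsilon_mB_m(\pi_m\Delta)\le\tfrac12\|\Delta\|^2.\tag{16}$$

*Proof.* Since $\sum\varepsilon_m=\frac12$, we have

$$F(x)=\tfrac14\|x\|^2+\sum_m\varepsilon_m\big[\varphi_m(\pi_mx)+\tfrac12\|x-\pi_mx\|^2\big].$$

The functions in brackets are convex and, by Lemma 3.1, uniformly bounded on bounded sets. They are therefore uniformly Lipschitz on bounded sets, and directional derivatives can be computed term by term.

The vectors of the form (15) make up a convex set. It is compact, being a continuous image of $\prod_m\partial\varphi_m(\pi_mx)$, and its support function is $F'(x;\cdot)$. Hence it equals $\partial F(x)$.

Finally, the middle term of (16) equals $\frac12\|\Delta\|^2-\frac12\sum_m\varepsilon_m\|\pi_m\Delta\|^2$. □

We identify $X$ with $H\times\mathbb R$ and $H$ with $H\times\{0\}$, and we take

$$K:=\operatorname{epi}F.$$

This is a closed convex set with nonempty interior, different from $X$. For $y\notin K$ we have

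$$x_0=(x,F(x)),\qquad \lambda=\mu(g,-1),\qquad \mu>0,\quad g\in\partial F(x).\tag{17}$$

For each such $y$ we fix a decomposition (15). The complement of $K$ is the union of the sets

$$X_M:=\{y\notin K:\|y\|\le M,\ \|x\|\le M,\ 1/M\le\mu\le M\},\qquad M=1,2,\dots.$$

Testing (1) with the point $(x+\Delta,F(x+\Delta))$ of $K$, we obtain for all $h,\Delta\in H$

$$\Gamma(h)\ge\langle h,\Delta\rangle-\mu B_F(\Delta)-\tfrac12\|\Delta\|^2-\tfrac12\big(F(x+\Delta)-F(x)\big)^2.\tag{18}$$

Since $F$ is Lipschitz on bounded sets and $\|\Delta\|^2\le4B_F(\Delta)$, it follows that

$$\Gamma(h)\ge\langle h,\Delta\rangle-CB_F(\Delta)\qquad\text{if }y\in X_M\text{ and }\|\Delta\|\le1.\tag{19}$$

**5. The exceptional set.** Let $y_m$ denote the $Z_m$-component of $y$. Using the seminorm of §3 on $Z_m$, we define

$$W_m:=\{y\notin K:[y_m]_{\pi P(y)}>r_m\},\qquad W:=\bigcap_{n\ge1}\bigcup_{m\ge n}W_m.$$

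Each $W_m$ is open, so $W$ is a Borel set.

PROPOSITION 5.1. *If $y\notin K\cup W$, then $(\pi_mx,p_m)$ is quiet for all large $m$.*

*Proof.* Choose $M$ with $y\in X_M$, and let $z_m,q_m$ be the $Z_m$-components of $x,p_m$. The $H$-component of $y$ is $x+\mu g$. In (15) the terms of index less than $m$ are orthogonal to $Z_m$. By Lemma 3.1, those of index greater than $m$ have a sum of norm at most $C\delta_{m+1}$. Therefore

$$\|y_m-(1+\mu)z_m-\mu\varepsilon_m(q_m-z_m)\|\le C\delta_{m+1}.$$

Put $\kappa_m:=\mu\varepsilon_m/(1+\mu)$. For large $m$ we have $\kappa_m\in[\delta_m,1]$ and $y\notin W_m$. Since $\delta_{m+1}/r_m\to0$, we deduce from (4) that

$$[z_m+\kappa_m(q_m-z_m)]_{\pi x}\le r_m+C\delta_{m+1}\le2r_m$$

for large $m$. □

PROPOSITION 5.2. *The set $W$ meets every translate of $E$ in a Lebesgue null set.*

*Proof.* Fix a translate $E'$ of $E$, an integer $M$, and $m\ge2$. Put $L_m:=\nu_{m-1}^4$, so that $L_m^k=N_m$. We claim that

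$$\|\tilde y-y\|\le CL_m\big(\|\pi P(\tilde y)-\pi P(y)\|+\delta_m\big)\qquad\text{for all }y,\tilde y\in E'\cap X_M.\tag{20}$$

Given $\eta\in E$, lift it successively to $H_1,\dots,H_{m-1}$ by Lemma 3.2(b), using the pairs associated with $y$. Call the result $\Delta$. Then $\|\Delta\|^2$ and the numbers $B_n(\pi_n\Delta)$, $n<m$, are all at most $\|\eta\|^2\prod_{n<m}(C\nu_n^2)$.

The growth of $(N_n)$ ensures that $\prod_{n<m}\nu_n^2\le\nu_{m-1}^3$ and that $C^m/\nu_{m-1}$ is bounded. Using Lemma 3.2(a) for the indices $n\ge m$, and then (16), we find

$$\|\Delta\|^2\le CL_m\|\eta\|^2,\qquad B_F(\Delta)\le C(L_m\|\eta\|^2+\delta_m^2).$$

Now let $h:=\tilde y-y\in E$ and $\eta:=ch/L_m$. If $c>0$ is small enough, depending only on $k$ and $M$, then $\|\Delta\|\le1$ and (19) gives

$$\Gamma(h)\ge\frac{c}{2L_m}\|h\|^2-C\delta_m^2.$$

On the other hand, (2) gives $\Gamma(h)\le\|h\|\,\|\pi P(\tilde y)-\pi P(y)\|$. This proves (20) when $\|h\|\ge\delta_m$, and the other case is obvious.

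The component $y_m$ is constant on $E'$. By Lemma A.1(b), the image of $W_m\cap E'\cap X_M$ under $\pi P$ is covered by at most $Cr_m^{-2}$ sets of diameter at most $C\rho_m$. By (20), the set $W_m\cap E'\cap X_M$ itself is covered by the same number of sets of diameter at most $CL_m\rho_m$. Its $k$-dimensional measure is thus at most

$$Cr_m^{-2}L_m^k\rho_m^k=C\,N_m^{2a+2}\,N_m\,N_m^{-2a-4}=C/N_m.$$

These bounds are summable in $m$. The Borel–Cantelli lemma shows that $W\cap E'\cap X_M$ is null, and $M$ was arbitrary. □

**6. Proof of Theorem 2.1.** Fix $y\notin K\cup W$ and $M$ with $y\in X_M$. By Proposition 5.1 there is $m_0$ such that Propositions 3.3 and 3.4 apply to $(\pi_mx,p_m)$ for all $m\ge m_0$.

(a) By (17), a nonzero vector orthogonal to $\lambda$ has the form $d=(\bar d,\langle g,\bar d\rangle)$ with $\bar d\in H\setminus\{0\}$. The point $x_0+td$ lies at vertical distance $B_F(t\bar d)$ below the graph of $F$. As $F$ is Lipschitz near $x$, we have

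$$B_F(t\bar d)\le C\operatorname{dist}(x_0+td,K)$$

for small $t$. It is therefore enough to prove the two limits with $B_F(t\bar d)$ in place of the distance.

If $B_F(t\bar d)$ is not $o(t)$, then by convexity it is bounded below by a positive multiple of $t$, and we are done. Otherwise, (16) gives

$$\varepsilon_mB_m(t\pi_m\bar d)\le B_F(t\bar d)=o(t)$$

for every $m$. Choose a basis vector $e_j$ with $\beta:=|\langle e_j,\bar d\rangle|>0$. There are infinitely many $m\ge m_0$ with $b_m=e_j$. For each of them, (12) and (11) yield, with $t_m:=4/(\nu_m\beta)$,

$$\liminf_{t\downarrow0}\frac{B_F(t\bar d)}{t^2}\ge\frac{\varepsilon_mN_m^{a-3}\beta^2}{32kM},\qquad \frac{B_F(t_m\bar d)}{t_m^{1+\alpha}}\ge\frac{\varepsilon_mN_m^{a\alpha-3}\beta^{1+\alpha}}{32kM}.$$

Since $a\ge a\alpha\ge4$, both right-hand sides tend to infinity with $m$, while $t_m\to0$. This proves (a). In particular, formula (3) holds for every $h$.

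(b) Let $h\in E\setminus\{0\}$ and $t>0$. Lift $th$ successively to $H_1,H_2,\dots$, using Lemma 3.2(b) for $m<m_0$ and Proposition 3.3(b) for $m\ge m_0$. Each lift adds an orthogonal component, and $\prod_m(1+\rho_m)<\infty$. Hence the lifts converge to some $\Delta\in H$.

By (16) there is a constant $C_y$, independent of $t$, such that

$$\pi\Delta=th,\qquad \|\Delta\|^2+B_F(\Delta)\le C_yt^2\|h\|^2.$$

For small $t$, (19) gives $\Gamma(uh)\ge(ut-CC_yt^2)\|h\|^2$. Taking $t=u/(2CC_y)$ and using (3), we conclude that $\operatorname{gap}(y,h)>0$.

(c) For $n\ge m_0$ choose a unit vector $h_n\in Z_n$ with $\hat h_n(\pi x)=0$. These vectors are orthonormal. Since $\pi_nx+th_n\in A_n$, Proposition 3.3(a) gives $B_n(th_n)\le t^2$.

Lift $th_n$ to $H_{n+1},H_{n+2},\dots$ by Proposition 3.3(b). The limit $\Delta$ is orthogonal to $H_{n-1}$ and satisfies

$$\langle h_n,\Delta\rangle=t,\qquad \|\Delta\|\le t\prod_{m>n}(1+\rho_m),\qquad B_F(\Delta)\le\tfrac12\|\Delta\|^2+C2^{-n}t^2.$$

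Moreover,

$$|F(x+\Delta)-F(x)|\le\|g-\pi_{n-1}g\|\,\|\Delta\|+B_F(\Delta).$$

Substituting in (18), we find positive numbers $\gamma_n\to0$ such that

$$\Gamma(uh_n)\ge ut-\tfrac12(1+\mu+\gamma_n)t^2-Ct^4.$$

The choice $t=u/(1+\mu+\gamma_n)$ gives $\operatorname{gap}(y,h_n)\ge1/(1+\mu+\gamma_n)$. Since $\mu\le\|\lambda\|=\operatorname{dist}(y,K)$, the proof is complete. □

**7. Conclusion and further problems.** Combining Theorem 2.1 with almost everywhere differentiability of the projection, we can summarize what the example means for the theory of [4].

THEOREM 7.1. *Let $X$ and $\alpha$ be as in Theorem* 2.1, *and let $K$ be the set of* §4. *For every $y\notin K$ outside a Haar null set:*

(a) *The projection has a Gâteaux derivative $P'(y)$, which is not compact, and for all $h\in X$*

$$v(u)=v(0)+u\,v(L)+\tfrac12u^2v''(0)+o(u^2),\qquad v''(0)=\|h\|^2-\langle P'(y)h,h\rangle.$$

(b) *The kernel of $P'(y)$ is a closed subspace of infinite codimension, and for every $h$ outside it*

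$$v(\tilde Q)<v''(0)<v(Q).$$

(c) *For such $h$, extended polyhedricity fails, hypothesis* (H) *fails in the direction $P'(y)h$, and no feasible path $x_0+ud+O(u^{1+\alpha})$ has cost $v(u)+o(u^2)$.*

*Proof.* The set $W$ is Haar null, as witnessed by any probability measure with a density on $E$. The Lipschitz map $P$ is Gâteaux differentiable outside a Haar null set [2, Thm. 6.42]. We discard both sets.

The expansion in (a) follows from $v'(u)=\langle y+uh-P(y+uh),h\rangle$. By Theorem 2.1(a) it gives $\operatorname{gap}(y,h)=\langle P'(y)h,h\rangle$. Theorem 2.1(c) then shows that $P'(y)$ is not compact, so its kernel has infinite codimension.

Let $d_0:=P'(y)h\ne0$. Since $P$ is firmly nonexpansive, $\langle d_0,h\rangle\ge\|d_0\|^2>0$, and thus $v''(0)<v(Q)$.

Next put $d_u:=(P(y+uh)-x_0)/u$, and let $\bar d_u$ be its $H$-component. For small $u$ the point $P(y+uh)$ lies on the graph of $F$, so

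$$v_2(u)=\|d_u-h\|^2-\frac2u\langle\lambda,d_u\rangle=\|d_u-h\|^2+\frac{2\mu}{u^2}B_F(u\bar d_u).$$

As $v_2(u)$ is bounded, we get $\langle\lambda,d_0\rangle=0$. Hence $d_0\in S(L)$, and its $H$-component $\bar d_0$ is nonzero. By (16),

$$v''(0)\ge\|d_0-h\|^2+\tfrac\mu2\|\bar d_0\|^2>v(\tilde Q),$$

which completes (b).

The first two assertions of (c) follow from Theorem 2.1(a), because $d_0$ is a nonzero critical direction. Finally, by strong convexity of the objective, a feasible path with cost $v(u)+o(u^2)$ differs from $P(y+uh)$ by $o(u)$. Its direction must then be $d_0$, and Theorem 2.1(a) excludes a remainder $O(u^{1+\alpha})$. □

*Remark.* The exponent cannot be lowered to one, since $P(y+uh)=x_0+ud_0+o(u)$.

Neither can the exceptional set in Theorem 2.1(a) be removed, for any closed convex $K\ne X$ with nonempty interior. Indeed, cut $K$ by a two-dimensional plane that meets both its interior and its complement. The boundary of the section is twice differentiable at some point $x_0$, with a tangent vector $d\neq0$. Then $\pm d\in T_K(x_0)$ and $T_K^2(x_0,d)\ne\emptyset$. If $\lambda\ne0$ is a normal to $K$ at $x_0$, the direction $d$ is critical for $y=x_0+\lambda$.

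A second-order formula valid for almost all data and arbitrary closed convex $K$ must therefore use more than parabolic paths. Second-order epi-derivatives [10, 19] do so. Our example shows that, in general, they cannot be recovered from second-order tangent sets even for almost all data.

Two questions remain open. We do not know whether $K$ can be chosen, still with nonempty interior, so that the exceptional set is null for every nondegenerate Gaussian measure. Also, our set is built for the purpose, and it would be interesting to know whether an almost everywhere gap occurs for a constraint set arising in applications.

**Appendix A. Two estimates for trigonometric polynomials.** We prove Lemma A.1. Part (b) uses the Sobolev inequality in the manner of Gallagher's proof of the large sieve [11]. Here all constants depend only on $k$.

*Proof of Lemma* A.1. For every multi-index $\gamma$, Parseval's identity gives

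$$\int_{[0,2\pi]^k}|\partial^\gamma\hat q|^2\le(2\pi)^kN^{2|\gamma|-k}\|q\|^2.\tag{21}$$

(a) Take $\gamma=0$ and recall that $N^{-k}=\delta^{2k}$. By periodicity, the mean of $|\hat q|^2$ over a cube of side $\delta$ is at most $(2\pi)^k\delta^k\|q\|^2\le(2\pi)^k\delta^2\|q\|^2$.

(b) Tile $E$ by the grid of cubes $I$ of side $2\pi/N$, and put

$$m_I:=\max_{l\le2}\ \sup_IN^{-l}\|\hat q^{(l)}\|.$$

The embedding $W^{k+2,2}\subset C^2$ on the unit cube gives, after scaling,

$$m_I^2\le C\sum_{|\gamma|\le k+2}N^{k-2|\gamma|}\int_I|\partial^\gamma\hat q|^2.$$

Summing over one period and using (21), we get $\sum_Im_I^2\le C\|q\|^2$. Hence at most $C\|q\|^2r^{-2}$ cubes in each period satisfy $m_I>r$.

If $\|s\|\le M$ and $[q]_s>r$, then $s$ lies within distance $\rho$ of such a cube. Only $CM^k$ periods are involved, and the $\rho$-neighborhood of a cube has diameter at most $C\rho$. □
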